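\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfw}{\mathbf w}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Asymptotically optimal positive approximations of the inverse of
fractional powers of M-matrices in $\ell^p$ norms}
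\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone discretizations of fractional diffusion problems lead to systems
$\A^\alpha\bfu=\bff$, $0<\alpha<1$, with an M-matrix $\A$. For normalized
symmetric positive definite (SPD) M-matrices, Harizanov and Margenov showed that
best uniform rational approximation (BURA) gives a nonnegative approximation of
$\A^{-\alpha}$, with a root-exponential error bound in norms of Euclidean type.

We study the same problem in all $\ell^p$ norms, with and without symmetry. The
norms carry natural weights, which are not needed if the row and column sums of
$\A$ are nonnegative. Let $\beta\ge1$ be an integer and $a=\beta-\alpha$. We
minimize the worst case of $\|\A^\beta(R(\A)-\A^{-\alpha})\|_p$ over real rational
functions $R$ of degree $k\to\infty$. For normalized SPD M-matrices the optimal
error is $\exp(-(2+o(1))\sqrt{\pi(\pi-\theta_p)ak})$, where
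$\theta_p=\arcsin|1-2/p|$. For general normalized M-matrices, $\theta_p$ is
replaced by $\pi/2$. For $p=1,\infty$ the optimal error in both classes is
asymptotic to $Ck^{3/4}e^{-\pi\sqrt{2ak}}$, with an explicit constant $C$. All
these rates are attained by positive approximations. For $\beta=1$, BURA needs
asymptotically at least twice as many linear solves for the same worst-case
accuracy in the maximum norm.
\end{abstract}

\section{Introduction}\label{s1}

Fractional powers of elliptic operators are a standard model of anomalous
diffusion. A monotone finite difference scheme, or a lumped finite element method
on a suitable mesh, turns such a model into the system
\[
\A^\alpha\bfu=\bff,\qquad 0<\alpha<1,
\]
where $\A$ is a sparse M-matrix. The matrix is SPD for pure diffusion. It is
nonsymmetric for upwind convection--diffusion schemes and for directed graphs. In
all cases $\A^{-\alpha}\ge0$ entrywise. In computations $\A^{-\alpha}$ is replaced
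by a rational function $R(\A)$, whose degree $k$ counts the shifted linear systems
to be solved. One would like $R(\A)$ to be nonnegative too. One would also like to
control its error in $\ell^\infty$, the norm of the maximum principle, and in
$\ell^1$, the norm of the mass balance. Three lines of earlier work (A1--A3) are
relevant.

\begin{itemize}
\item[\bf A1] Quadrature and Krylov methods.

Bonito and Pasciak \cite{BP} apply exponentially convergent quadratures to the
integral representation of the fractional power of a regularly accretive operator
in a Hilbert space. Rational Krylov methods for Laplacians of directed graphs are
studied in \cite{BS}.

\item[\bf A2] Best uniform rational approximation.

Let $E_k(a)$ be the error of the BURA of type $(k,k)$ of $t^a$ on $[0,1]$. Stahl
\cite{St} proved that, for noninteger $a>0$,
\begin{equation}\label{stahl}
E_k(a)\sim4^{1+a}|\sin\pi a|\,e^{-2\pi\sqrt{ak}},\qquad k\to\infty .
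\end{equation}
The method of \cite{HLMMV} takes $R(t)=t^{-\beta}r(t)$, where $r$ is a BURA of
$t^{\beta-\alpha}$. The main theorem of Harizanov and Margenov \cite{HM} concerns
$\beta=1$, type $(k,k)$, and normalized SPD M-matrices. It states that $R(\A)$ is
doubly nonnegative and that
\begin{equation}\label{HM}
\|\A(R(\A)-\A^{-\alpha})\|_2\le
(1+o(1))\,4^{2-\alpha}\sin(\pi\alpha)\,e^{-2\pi\sqrt{(1-\alpha)k}} .
\end{equation}
In \cite{HLMMP} the BURA of $t^\alpha$ is applied to a multiple of $\A^{-1}$. This
keeps positivity and gives the Euclidean bound
$\|\A^{-1}\|_2^\alpha E_k(\alpha)$ for SPD matrices, which does not depend on the
condition number.

\item[\bf A3] Scalar approximation in other norms.

Tapered exponential clustering of poles gives root-exponential approximation of
$t^a$ on sectors \cite{HHT,Xi}. Bayer and Breneis \cite{BB} approximate the kernel
$s^{a-1}$, $0<a<1$, by $k$ exponentials, with $L^1$ error $O(e^{-2.38\sqrt{ak}})$
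on a bounded interval. This is a continuous relative of the $\ell^1$ problem that
arises below.
\end{itemize}

In this paper the theorem of \cite{HM} is extended to every $p\in[1,\infty]$, to
nonsymmetric M-matrices and to every integer $\beta\ge1$. Matching lower bounds are
proved for all real rational functions, positive or not. Theorem~\ref{main} gives
the optimal exponent of the worst-case error in every case. It gives the exact
asymptotic constant for $p=1,\infty$, and for $p=2$ in the symmetric case. The
latter case recovers the bound \eqref{HM} and follows quickly from \eqref{stahl}.
To our knowledge, the optimal rates in the other cases were not known. The
approximations used for them are explicit and need no Remez iteration.

Section~\ref{s2} introduces the norms and reduces the matrix problem to scalar
ones. The positive approximations are constructed in Section~\ref{s3}.
Section~\ref{s4} contains the sharp error analysis and the main theorem. In
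Section~\ref{s5} we derive an $\ell^p$ counterpart of the estimate of \cite{HLMMP}
and show that BURA is not optimal in the maximum norm. Section~\ref{s6} lists
what remains open.

\section{M-matrices and their $\ell^p$ norms}\label{s2}

Throughout, $0<\alpha<1$ and the integer $\beta\ge1$ are fixed, and
\[
a=\beta-\alpha,\qquad \theta_p=\arcsin|1-2/p| .
\]

\begin{definition}
An M-matrix is a matrix $sI-\cP$, where $\cP\ge0$ has spectral radius less than
$s$. It is \emph{normalized} if its diagonal entries are at most $1$, so that one
may take $s=1$. As in \cite{HM}, a \emph{normalized SPD M-matrix} is a symmetric
M-matrix that satisfies the stronger condition of having its spectrum in $(0,1]$.
\end{definition}

Every M-matrix has $\A^{-1}\ge0$. Hence there are positive vectors $\bfv,\bfw$
with $\A\bfv\ge0$ and $\A^T\bfw\ge0$. For any such pair we put
\[
\|\bff\|_p=\Big(\sum_i v_iw_i\,|f_i/v_i|^p\Big)^{1/p},\qquad
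\|\bff\|_\infty=\max_i|f_i/v_i|,\qquad \bff\in\mathbb C^N .
\]
In statements about the symmetric class we require $\bfw=\bfv$, so that
$\|\cdot\|_2$ is the Euclidean norm. We call $\A$ \emph{dominant} if its row and
column sums are nonnegative. Then $\bfv=\bfw=\mathbf 1$ is allowed and gives the
usual $\ell^p$ norms.

For $F$ analytic at $t=1$ we write
\[
F(1-z)=\sum_{n\ge0}F_nz^n,\qquad \|F\|_W=\sum_{n\ge0}|F_n| .
\]

\begin{proposition}\label{upper}
Let $\A$ be an M-matrix and $1\le p\le\infty$.
\begin{itemize}
\item[(a)] If $\A$ is normalized and $F$ is analytic in $|t-1|<1$, then
$\|F(\A)\|_p\le\|F\|_W$.
\item[(b)] Let $\theta=\theta_p$ in the symmetric class and $\theta=\pi/2$ in
general. If $\omega'<\pi-\theta$, then
$\|\lambda(\A+\lambda I)^{-1}\|_p\le C(\omega',\theta)$ for
$|\arg\lambda|\le\omega'$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (b) is invariant under scaling, so let $\A=I-\cP$ with $\cP\ge0$. Since
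$\cP\bfv\le\bfv$ and $\cP^T\bfw\le\bfw$, the matrix $\cP$ is a contraction for
$p=\infty$ and $p=1$, hence for all $p$ by interpolation. This proves (a). It also
gives $\|e^{-z\A}\|_p\le1$ for $z\ge0$.

In the symmetric class, $e^{-z\A}$ acts on $(f_i/v_i)$ as a symmetric
sub-Markovian semigroup for the measure $(v_i^2)$. By the theorem of Liskevich and
Perelmuter \cite{LP}, such a semigroup is contractive on $L^p$, $1<p<\infty$, for
$|\arg z|<\pi/2-\theta_p$. Taking the Laplace transform along these rays gives
(b).
\end{proof}

The next proposition goes in the opposite direction. Its test matrices imitate
homogeneous trees, whose $\ell^p$ spectra are known to be ellipses \cite{FP}.

\begin{proposition}\label{lower}
Let $F(t)=t^a-r(t)$, with $r$ real and rational. Suppose that $F(\A)$ is defined
and $\|F(\A)\|_p\le E$, in the usual $\ell^p$ norm, for every dominant normalized
SPD M-matrix.
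\begin{itemize}
\item[(a)] If $p=1$ or $p=\infty$, then $\|F\|_W\le E$.
\item[(b)] If $1<p<\infty$ and $0<\theta<\theta_p$, there is
$\rho=\rho(p,\theta)>0$ such that $|F(t)|\le E$ for $0<|t|\le\rho$,
$|\arg t|\le\theta$.
\item[(c)] If $1\le p\le\infty$ and the hypothesis holds for all dominant
normalized M-matrices, then $|F(t)|\le E$ for $|t-1|<1$.
\end{itemize}
\end{proposition}

\begin{proof}
Matrices of order one show that $F$ has no pole in $(0,1]$. Let $q=e^{2u}>1$ be
rational. Split the indices into layers $l=0,\dots,n$ of sizes $N_l$, with
$N_{l+1}=qN_l$. Let $\cP$ be the symmetric matrix whose entries between layers $l$
and $l+1$ all equal $q/((1+q)N_{l+1})$, and whose other entries vanish. On vectors
that are constant on each layer,
\[
(\cP\bff)_l=\frac{qf_{l+1}+f_{l-1}}{1+q},\qquad f_{-1}=f_{n+1}=0,
\]
and $\cP$ vanishes on the orthogonal complement of these vectors. In the
coordinates $N_l^{1/2}f_l$ it acts as
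$\delta\operatorname{tridiag}(\frac12,0,\frac12)$, where $\delta=\sech u$. So
$\A=(I-\cP)/(1+\delta)$ is a dominant normalized SPD M-matrix.

(a) As $q\to\infty$, the action of $\A$ on $(f_l)$ tends to $I-S$, where $S$ is the
nilpotent shift. Hence $\sum_{j\le n}|F_j|=\|F(I-S)\|_\infty\le E$ if $p=\infty$.
The case $p=1$ follows because $F(\A)$ is symmetric.

(b) Put $t_u(\phi)=(\cosh u-\cos\phi)/(\cosh u+1)$ and
$F(t_u(\phi))=\sum_jc_je^{ij\phi}$, so that $c_j=c_{-j}$. In the coordinates
$N_l^{1/2}f_l$, the entry $(l,l+j)$ of $F(\A)$ tends to $c_j$ as
$l,n-l\to\infty$. This is clear for polynomials, and it follows for $F$ by uniform
approximation.

By duality and interpolation, $\|F(\A)\|_{\tilde p}\le E$ whenever
$|1-2/\tilde p|\le\sin\theta_p$. Pass to the coordinates $N_l^{1/\tilde p}f_l$ and
put $\psi=u(1-2/\tilde p)$. We find that every finite Toeplitz matrix with
diagonals $c_je^{j\psi}$ has $\ell^{\tilde p}$ norm at most $E$. In particular
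$|c_j|\le Ee^{-|j|u\sin\theta_p}$. For $|\psi|<u\sin\theta_p$ the diagonals are
therefore summable, and testing on long vectors $(e^{il\phi})_l$ bounds the symbol.
Thus
\[
|F(t_u(w))|\le E\qquad\text{for }|\im w|<u\sin\theta_p .
\]
Now let $t=|t|e^{i\vartheta}$, with $|\vartheta|\le\theta$ and $|t|\to0$. Choose
$q$ so that $u^2\sim2|t|/\cos\vartheta$. The equation $t_u(w)=t$ has a solution
with $w^2=4t-u^2+O(u^4)=u^2(e^{2i\vartheta}+o(1))$. For small $|t|$ it satisfies
$|\im w|<u\sin\theta_p$, uniformly in $\vartheta$.

(c) The matrices $I-S$ give $|F_j|\le E$. The matrices $I-\rho S$, $0\le\rho<1$,
tested on $(e^{il\phi})_l$, then give $|F(1-\rho e^{i\phi})|\le E$.
\end{proof}

\section{Positive approximations of the inverse of fractional powers}\label{s3}

Let $\cR(m,k)$ denote the real rational functions of type $(m,k)$. Let
$\cR_k^+\subset\cR(k,k)$ consist of the nonzero functions
\[
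R(t)=c_0+\sum_{j=1}^k\frac{c_j}{t-d_j},\qquad c_j\ge0,\quad d_j\le0 .
\]
If $\A$ is an M-matrix, so is each $\A-d_jI$. Hence, as observed in \cite{HM},
$R(\A)\ge0$ for $R\in\cR_k^+$. If $\A$ is symmetric, then $R(\A)$ is also positive
definite, that is, doubly nonnegative.

\begin{definition}
For a rational function $R$, let $\cE_p(R)$ be the supremum of
$\|\A^\beta(R(\A)-\A^{-\alpha})\|_p$ over normalized M-matrices of all orders and
all admissible weights. Let $\cE_p^\sym(R)$ be the same supremum over normalized
SPD M-matrices. The value is $\infty$ if some $R(\A)$ is undefined.
\end{definition}

For each $\gamma\in\mathbb R$, these are the best constants $\cE$ in the estimate
\[
\|\A^{\gamma+\beta}(R(\A)\bff-\A^{-\alpha}\bff)\|_p\le\cE\,\|\A^\gamma\bff\|_p ,
\]
which is the form used in \cite{HM} for $p=2$.

We construct elements of $\cR_k^+$ by quadrature in
\[
t^{-\alpha}=\int_0^\infty\frac{d\mu(\lambda)}{t+\lambda}
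=\int_0^\infty\frac{w(\zeta)\,d\zeta}{t+\lambda(\zeta)},\qquad
d\mu=\frac{\sin\pi\alpha}{\pi}\lambda^{-\alpha}d\lambda,
\]
where
\[
\lambda(\zeta)=\sinh^{-2}\frac\zeta2,\qquad
w(\zeta)=\frac{\sin\pi\alpha}{\pi}\sinh^{2\alpha-3}\frac\zeta2\,\cosh\frac\zeta2 .
\]
The density of the nodes decreases almost linearly in $\zeta$, as in the tapered
clustering of \cite{HHT}. The endpoint $\zeta=0$ is handled by the Bessel
quadrature of Frappier and Olivier \cite{FO}; see also Ogata \cite{Og}.

Fix $\omega\in(0,\pi)$. For large $k$ define $T$ by
\begin{equation}\label{T}
aT^2+T\log(T/e)+\sqrt T=4\pi\omega k,
\end{equation}
and put
\[
\Theta(\zeta)=\frac1{2\omega}\int_0^\zeta
\Big[a(T-\varrho(s))+\tfrac12\log(T-\varrho(s))\Big]ds,\qquad
\varrho(s)=2\log\Big(2\cosh\frac s2\Big).
\]
Let $J=J_{\alpha-1}$ be the Bessel function and $c_*=\pi(2\alpha-1)/4$. Choose
$X_*$ within distance $1$ of $T-\frac3{4a}\log T$, with
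$\Theta(X_*)-c_*\in\pi\mathbb Z$, and put $\lambda_*=\lambda(X_*)$. For each zero
$\zeta_j$ of $J\circ\Theta$ in $(0,X_*)$ let
\begin{equation}\label{nodes}
d_j=-\lambda(\zeta_j)<0,\qquad
c_j=\frac{2w(\zeta_j)}{\Theta(\zeta_j)\Theta'(\zeta_j)J'(\Theta(\zeta_j))^2}>0 .
\end{equation}
Finally, let $h_+=H^{(1)}_{\alpha-1}/(2J)$ and $h_-=H^{(2)}_{\alpha-1}/(2J)$, where
$H^{(1)},H^{(2)}$ are the Hankel functions. Let $\sigma_0$ be the image under
$\lambda(\zeta)$ of the sum of three measures: $w\,h_+(\Theta)\,d\zeta$ on the path
$i\omega\to X_*+i\omega\to X_*$, its complex conjugate on the conjugate path, and
$w\,d\zeta$ on $[X_*,\infty)$.

\begin{lemma}\label{rep}
For large $k$ one can add to \eqref{nodes} exactly $\beta$ poles in
$(-\lambda_*,0)$, with positive coefficients of size $O(\lambda_*^{1-\alpha})$, so
that $R_{k,\omega}(t)=\sum_jc_j/(t-d_j)$ belongs to $\cR_k^+$ and
\begin{equation}\label{Frep}
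F(t):=t^a-t^\beta R_{k,\omega}(t)=\int\frac{(-\lambda)^\beta}{t+\lambda}\,d\sigma(\lambda),
\qquad 0<t\le1 .
\end{equation}
Here $\sigma$ is $\sigma_0$ minus the masses $c_j\delta_{-d_j}$ of the added poles,
and
\begin{equation}\label{mass}
\int|\lambda|^{\beta-1}|d\sigma|\le CT^{3/4}e^{-aT}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\zeta=X+iy$. In the rectangle $0\le X\le X_*$, $|y|\le\omega$ we have
\[
2\omega\Theta'=a(T-X)+\tfrac12\log(T-X)+O(1),\qquad \Theta^{(j)}=O(1)\quad(j\ge2).
\]
The function $\Theta$ is real on the real axis and imaginary on the imaginary axis.
So $\re\Theta\ge0$ in the rectangle, and $\im\Theta$ has the sign of $y$.

We use the following standard facts \cite{Wa}. The zeros of $J$ are real and
simple. The functions $h_\pm$ are bounded near $0$, and $h_++h_-=1$. At a positive
zero $z$ of $J$, the residue of $h_-$ is $i/(\pi zJ'(z)^2)$. For $z>0$ the number
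$e^{i\pi\alpha}h_+(iz)$ is imaginary. Finally,
\begin{equation}\label{hankel}
h_+(z)/h_-(z)=e^{2i(z-c_*)}(1+O(1/z)),\qquad z\to\infty,\quad\re z\ge0 .
\end{equation}

For $0<t\le1$, the function $w/(t+\lambda)$ is $\zeta^{2\alpha-1}$ times an even
real analytic function in $|y|<\pi$. Insert $1=h_+(\Theta)+h_-(\Theta)$ in its
integral over $(0,X_*)$. Move the first part to the upper boundary of the rectangle
and the second part to the lower boundary. The residues give the fractions
\eqref{nodes}. The two integrals along the imaginary axis are imaginary and
conjugate, so they cancel. Thus $t^{-\alpha}$ minus these fractions equals
$\int(t+\lambda)^{-1}d\sigma_0$.

On the remaining paths $|\lambda|\asymp e^{-X}$ and $|w|\asymp e^{-(1-\alpha)X}$.
On the vertical side,
$e^{2i(\Theta-c_*)}=e^{-2y\Theta'(X_*)+O(y^2)}$ with $\Theta'(X_*)\asymp\log T$.
For $y\ge0$ this stays away from $-1$. So \eqref{hankel} gives
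\begin{equation}\label{hbounds}
|h_+(\Theta(X+i\omega))|\asymp\frac{e^{-a(T-X)}}{\sqrt{T-X}},\qquad
|h_+(\Theta(X_*+iy))|\le Ce^{-cy\log T}\quad(y\ge0).
\end{equation}
Let $0\le l\le\beta-1$, so that $l+1-\alpha\le a$. Since
$e^{-a(T-X_*)}\asymp T^{-3/4}$, we get
\[
\int\lambda^l\,d\sigma_0=\int_0^{\lambda_*}\lambda^l\,d\mu
+O\big(\lambda_*^{l+1-\alpha}(T^{-1/4}+1/\log T)\big).
\]
Take the nodes of the $\beta$-point Gauss rule for $\mu$ on $(0,\lambda_*)$, and
give them the weights that reproduce these $\beta$ real moments of $\sigma_0$.
After scaling to $(0,1)$ this is a fixed Vandermonde system. The weights are
therefore $1+o(1)$ times the Gauss weights, and so are positive. They define the
added fractions.

Now $\sigma$ annihilates polynomials of degree less than $\beta$, which gives
\eqref{Frep}. The bound \eqref{mass} follows from \eqref{hbounds} and
$\lambda_*^a\asymp T^{3/4}e^{-aT}$. The number of poles is
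\[
\frac{\Theta(X_*)}\pi+O(1)=\frac{aT^2+T\log(T/e)}{4\pi\omega}+O(\log^2T)\le k .\qedhere
\]
\end{proof}

\begin{proposition}\label{sect}
Let $0<\omega<\omega'<\pi$ and $C_0>0$. There is $s>0$ such that
$R(t)=s^\alpha R_{k,\omega}(st)\in\cR_k^+$ satisfies
\[
\|\M^\beta(R(\M)-\M^{-\alpha})\|\le\exp\big(-(2+o(1))\sqrt{\pi\omega ak}\big).
\]
This holds uniformly over all invertible matrices and operator norms with
$\|\M\|\le2$ and $\|\lambda(\M+\lambda I)^{-1}\|\le C_0$ for
$|\arg\lambda|\le\omega'$.
\end{proposition}

\begin{proof}
We have $\lambda=4e^{-\zeta}(1-e^{-\zeta})^{-2}$. So for a small fixed $s$, every
$\lambda\ne0$ in the support of $\sigma$ satisfies
$|\arg\lambda|\le(\omega+\omega')/2$ or $|\lambda|\ge4s$. In both cases
$\|(s\M+\lambda I)^{-1}\|\le C/|\lambda|$. Moreover, \eqref{Frep} extends
analytically to the set $0<|t|<3s$, $|\arg t|<\pi-\omega'$, which contains the
spectrum of $s\M$. The norm in question equals $s^{-a}\|F(s\M)\|$. Now apply
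\eqref{mass} and \eqref{T}.
\end{proof}

In the Euclidean norm, classical arguments give more.

\begin{proposition}\label{euclid}
For large $k$ there is $R\in\cR_k^+$ with $\cE_2^\sym(R)\le E_{k-\beta}(a)$.
\end{proposition}

\begin{proof}
Let $R_\delta\in\cR(k-1,k)$ minimize $\max_{[\delta,1]}t^\beta|t^{-\alpha}-R(t)|$.
The minimum is at most $E_{k-\beta}(a)$, since $t^{-\beta}$ times the BURA is a
competitor. If $d$ is the defect of $R_\delta$, the alternation theorem gives at
least $2k-d$ points of interpolation. So $R_\delta$ is an interpolant of type
$(n-1,n)$ in $2n$ positive points, where $n=k-d$. Such an interpolant of
$\int(t+\lambda)^{-1}d\mu$ is a Gauss rule: it has simple negative poles and
positive residues \cite[\S6.1]{ST}.

Hence $R_\delta(t)=\int\frac{1+\lambda}{t+\lambda}\,d\tau_\delta(\lambda)$, where
$\tau_\delta\ge0$ has at most $k$ atoms and bounded mass $R_\delta(1)$. A weak limit
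on $[0,\infty]$ as $\delta\to0$ gives $R\in\cR_k^+$ with
$|t^a-t^\beta R(t)|\le E_{k-\beta}(a)$ on $(0,1]$. The spectral theorem finishes
the proof.
\end{proof}

\section{Analysis of the optimal rational approximations}\label{s4}

We first prove five lemmas. They use the variables
\[
x=\frac1{1+\lambda}=\tanh^2\frac\zeta2,\qquad \phi=4\arctan e^{-X}=4e^{-Y}.
\]
The strip $|\im\zeta|<\pi/2$, with $\zeta$ and $-\zeta$ identified, corresponds to
the disc $|x|<1$. The point $\zeta=X+i\pi/2$ corresponds to $x=e^{i\phi}$. As
$X\to\infty$, the difference $Y-X$ and all its derivatives are $O(e^{-2X})$. We
also put
\begin{equation}\label{eps}
\varepsilon_k=\frac{8\cdot4^a\sin\pi\alpha}{\sqrt{\pi e}\;a^{1/4}}\,(2k)^{3/4}e^{-\pi\sqrt{2ak}}
=C_*\frac{T_k^{3/2}}{\sqrt e}\,e^{-aT_k},
\end{equation}
where $T_k=\pi\sqrt{2k/a}$ and $C_*=8\pi^{-2}4^a\sqrt a\,\sin\pi\alpha$.

Norms $\|\cdot\|_W$ will be computed by stationary phase, as Girard \cite{Gi} did
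for powers of a Blaschke factor.

\begin{lemma}\label{chirp}
Let $L\ge1$ and $1\le M\le\nu$. Let $g$ be supported in $[X_0-L,X_0+L]$, with
$|g^{(j)}|\le C_jM^j$ for all $j\ge0$. Put $Y_n=\log(4n/\nu)$, $Y_0=-\infty$, and
\[
I_n(g,\nu)=\int g(Y)\exp(-i\nu Y-4ine^{-Y})\,dY .
\]
Then, for $n\ge1$,
\begin{equation}\label{sp}
I_n(g,\nu)=\sqrt{2\pi/\nu}\;g(Y_n)\,e^{-i(\nu Y_n+\nu+\pi/4)}+O(LM^2/\nu).
\end{equation}
If $n\ge0$ and $|Y_n-X_0|\ge L+1$, then for every $j\ge2$
\begin{equation}\label{nsp}
|I_n(g,\nu)|\le C_j'L\,(M/\nu)^j\min\{1,e^{-2(Y_n-X_0-L)}\}.
\end{equation}
\end{lemma}

\begin{proof}
With $s=Y-Y_n$, the phase is $-\nu Y_n-\nu(s+e^{-s})$. Cut $g$ off smoothly to
$|s|\le1$. For this part, the stationary phase theorem \cite[Theorem 7.7.5]{Ho}
gives the main term of \eqref{sp}, with error $O(\nu^{-1}\|g\|_{C^2})$. For
$|s|\ge1/2$, the derivative of the phase has modulus at least
$c\nu\max(1,e^{-s})$, and it dominates all higher derivatives. One integration by
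parts completes \eqref{sp}, and $j$ integrations give \eqref{nsp}.
\end{proof}

\begin{lemma}\label{Wup}
For $\omega=\pi/2$, the function \eqref{Frep} satisfies
$\|F\|_W\le(1+o(1))\varepsilon_k$.
\end{lemma}

\begin{proof}
By \eqref{T}, $aT=aT_k-\frac12\log(T_k/e)+o(1)$. So we must show that
$\|F\|_W\le(C_*+o(1))Te^{-aT}$. Recall that $\lambda_*^a\asymp T^{3/4}e^{-aT}$, and
let $N=\lceil T^2e^{X_*}\rceil$.

For $n\ge\beta$ we have
$F_n=\int(-\lambda)^\beta x^{n+1}d(\mu-\sum c_j\delta_{-d_j})$. Splitting at
$\lambda_*$ gives
\[
\sum_{n>N}|F_n|\le C\lambda_*^a+(1+\lambda_*)^{\beta-1-N}(1+R_{k,\omega}(1))=O(\lambda_*^a).
\]

For $n\le N$ we use $F_n=\int(-\lambda)^\beta x^{n+1}d\sigma$. The part of $\sigma$
on the real axis contributes $O(\lambda_*^a)$ to $\sum|F_n|$. On the vertical side
$\sum_{n\le N}|x|^n\le Ce^{X_*}\min(T^2,1/\cos y)$, so this side contributes
$O(\lambda_*^a\log T)$. On the top side $|\lambda|=|d\phi/dX|=2\sech X$. Hence the
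horizontal sides contribute to $F_n$ the amount
\[
2\re\int_{0\le X\le X_*}Ve^{in\phi}\,|d\phi|,\qquad
V=\frac{(-\lambda)^\beta xw\,h_+(\Theta)}{|\lambda|},\qquad
|V|=\frac{\sin\pi\alpha}\pi|\lambda|^a|h_+(\Theta)| .
\]
By \eqref{hbounds}, $|V|\asymp e^{-aT}(T-X)^{-1/2}$. By \eqref{hankel} and
Cauchy's estimates, all derivatives of $h_+(\Theta)e^{-2i\Theta}$ are bounded on the
top side. Split the integral by a smooth nonnegative partition of unity
$\chi_l(X)=\chi(X-l)$, $l\in\mathbb Z$, with $\chi$ supported in $[-1,1]$. Put
$V_l=e^{-aT}(T-l)^{-1/2}$.

With at most two integrations by parts, the $l$-th piece is bounded by
\[
CV_l\min\Big\{e^{-l},\ \frac{T-l}n,\ \frac1n+\frac{(T-l)^2e^l}{n^2}\Big\}.
\]
Since $\log(Ne^{-l})\le C(T-l)$, the sum of this over $n\le N$ is
$O(V_l(T-l)\log T)$. So the pieces with $l\le\log T$ or $l\ge T-\sqrt T$ contribute
$O(T^{3/4}e^{-aT}\log T)$ in total.

For the other $l$ put $\nu=2\re\Theta'(l+i\pi/2)\sim2a(T-l)/\pi$. The piece equals
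$2\re I_n(g,\nu)$, where $g=\chi_l\overline V\phi\,e^{i\nu Y}$. The function
$e^lg/V_l$ has bounded derivatives of all orders. On its support,
$2\im\Theta=a(T-X)+\frac12\log(T-X)+o(1)$, so that
$|V|\sim\pi^{-1}4^a\sin(\pi\alpha)V_l$.

Apply Lemma~\ref{chirp}. The error terms have sum $O(V_l)$. In the main terms,
$\nu Y_n$ increases in steps of size $O(1/T)$, and $dn=(\nu/\phi)\,dY_n$. Since
$\nu\to\infty$ and $|\cos|$ has mean $2/\pi$,
\[
\sum_n|2\re I_n(g,\nu)|=(1+o(1))\,\frac4\pi\sqrt{2\pi\nu}\int\chi_l|V|\,dY
=(C_*+o(1))\,e^{-aT},
\]
uniformly in $l$. There are fewer than $T$ such pieces.
\end{proof}

We turn to lower bounds. Testing the error against squared Blaschke products and
averaging logarithms are classical devices; see Newman \cite{Ne} and Andersson
\cite{An}. The next lemma lets us work with real zeros only. Write
$b_\xi(x)=(x-\xi)/(1-\xi x)$.

\begin{lemma}\label{mult}
Let $Q$ be a real polynomial of degree at most $k$, with all zeros in $|x|<1$ and
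with $k_c$ pairs of nonreal zeros. There are a product $B$ of at most $k-k_c$
factors $b_\xi$, $0\le\xi<1$, and a convex combination $\Pi$ of subproducts $D$ of
$B^2$, such that $Q$ divides $\Pi$ and $\Pi\ge B^2$ on $(0,1)$. At most $k_c$
factors of $B$ are \emph{marked}, and each $B^2/D$ consists of marked factors and
factors $b_0$.
\end{lemma}

\begin{proof}
A zero $\xi\in[0,1)$ of $Q$ contributes $b_\xi$ to $B$ and $b_\xi^2$ to $\Pi$.

A negative zero $x_0$, or a nonreal pair $x_0,\bar x_0$ with $\re x_0\le0$,
contributes $b_0=x$ to $B$ and $(x-x_0)(x-\bar x_0)/|1-x_0|^2$ to $\Pi$. The latter
is a convex combination of $1,x,x^2$.

For a nonreal pair with $\re x_0>0$, define $\xi\in(0,1)$ by
$\frac{1-\xi}{1+\xi}=\big|\frac{1-x_0}{1+x_0}\big|$. Then $b_\xi(x_0)=i\tau$ with
$\tau$ real. The pair contributes the marked factor $b_\xi$ to $B$ and
$(b_\xi^2+\tau^2)/(1+\tau^2)$ to $\Pi$.
\end{proof}

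We also regard $B$ as a function of $\zeta$. If $\xi_j=\tanh^2(X_j/2)$ with
$X_j\ge0$, then
$b_{\xi_j}=\tanh\frac{\zeta-X_j}2\tanh\frac{\zeta+X_j}2$. The point $X_j$ is called
marked if the factor is. On the real axis, $U=-\log|B|$ is even and nonnegative,
and
\begin{equation}\label{U}
U(X)=\sum_{j,\pm}\log\coth\frac{|X\pm X_j|}2,\qquad
\int_0^\infty2U\,dX=\pi^2\deg B .
\end{equation}

\begin{lemma}\label{seclow}
Fix $0<\theta<\pi/2$ and $\rho>0$. If $r\in\cR(k,k)$ and $|t^a-r(t)|\le E$ for
$0<|t|\le\rho$, $|\arg t|\le\theta$, then
$E\ge\exp(-(2+o(1))\sqrt{\pi(\pi-\theta)ak})$.
\end{lemma}

\begin{proof}
By scaling we may take $\rho=2$. Put $\omega=\pi-\theta$. The formula
$t=-\lambda(2\omega\zeta/\pi)$ defines a univalent meromorphic function $t(x)$ in the
unit disc. It has its pole at $0$ and maps $(0,1)$ onto the negative axis. On the
unit circle, $4/t=2+z+1/z$ with $|\arg z|=\theta$. So $t$ lies in the given sector
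there, except that $t(1)=0$.

The function $r(t(x))$ has at most $k$ poles in the disc. Apply Lemma~\ref{mult} to
the polynomial with these zeros. For $\delta>0$, integrate
$(t^a-r(t))x^\beta\Pi(x)(1-x)^{\delta-1}$ around the disc slit along $[0,1]$. Since
$|\Pi|\le1$, Cauchy's theorem gives
\[
C_\delta E\ge\int_0^1|t|^ax^\beta B^2(1-x)^{\delta-1}dx
\ge c\int_1^\infty e^{-2U(X)-a'X}dX,\qquad a'=\frac{2\omega a}\pi+\delta .
\]
Jensen's inequality on $[1,1+\pi\sqrt{2k/a'}]$, together with \eqref{U}, bounds the
last integral below by $c\,e^{-\pi\sqrt{2a'k}}$. Finally, $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{Wlow}
Uniformly in $r\in\cR(k,k)$, we have $\|t^a-r\|_W\ge(1-o(1))\varepsilon_k$.
\end{lemma}

\begin{proof}
Put $F=t^a-r$ and $\cN=\|F\|_W$. In this proof $T=T_k$ and $\Lambda=\log^2T$. We
may assume that $\cN\le T^2e^{-aT}$. A quantity is called \emph{negligible} if it is
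$O(T^{-j})$ for every $j$.

Since $\cN<\infty$, all poles of $r(1-1/x)$ lie in $|x|<1$. Let $Q$ be its
denominator, and apply Lemma~\ref{mult}. Write $\langle F,h\rangle=\sum F_nh_n$ for
$h=\sum h_nx^n$. If $h$ has bounded coefficients and is divisible by $Q$, then $r$
contributes nothing to $\langle F,x^\beta h\rangle$, by Cauchy's theorem. The beta
integral for the coefficients of $(1-z)^a$ then gives
\begin{equation}\label{pair}
\langle F,x^\beta h\rangle=(-1)^\beta\,\frac{\sin\pi\alpha}\pi
\int_0^1h(x)\,x^{\alpha-1}(1-x)^a\,dx .
\end{equation}

\medskip\noindent\emph{Step 1. The zeros of $B$ are regularly distributed.}
By Hardy's inequality, the Taylor coefficients of a Blaschke product $D$ have
$\ell^1$ norm at most $1+\pi\|D'\|_{H^1}=1+\pi\deg D$. So the coefficients of
$\Pi/(1-x)$ are $O(k)$, and \eqref{pair} yields
\begin{equation}\label{apriori}
\int_0^1B^2x^{\alpha-1}(1-x)^{a-1}dx\le Ck\cN .
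\end{equation}
Put $\Delta(X)=2U(X)-a(T-|X|)_+$. By \eqref{U} and $aT^2=2\pi^2k$,
\begin{equation}\label{mean}
\int_0^\infty\Delta\,dX\le-\pi^2k_c\le0 .
\end{equation}
By \eqref{apriori}, $\int_0^Te^{-\Delta}\min(1,X)\,dX\le CT^4$. The negative part
$\Delta_-$ vanishes for $|X|\ge T$, and $e^{\Delta_-}\le1+e^{-\Delta}$. So Jensen's
inequality gives
\begin{equation}\label{neg}
\int_X^{X+1}\Delta_-\le C\log T\qquad\text{for all }X .
\end{equation}
With \eqref{mean}, this shows that $\|\Delta\|_{L^1}+k_c\le CT\log T$.

Let $\cG$ be the set of $X_0\in[T^{9/10},T-T^{9/10}]$ for which the interval
$|X-X_0|\le2\Lambda$ contains at most $\Lambda^3$ marked points, and the integral of
$|\Delta|$ over it is at most $\Lambda^3$. By Chebyshev's inequality,
\begin{equation}\label{bad}
|[0,T]\setminus\cG|=O(T/\log^3T).
\end{equation}
In the rest of this step and in Steps 2--4 we fix $X_0\in\cG$ and put
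$\nu=2a(T-X_0)/\pi$. All estimates are uniform in $X_0$ and in the terms $D$ of
$\Pi$.

On the line $\zeta=X+i\pi/2$ we have
\[
\frac d{dX}\arg B^2=-2\sum_{j,\pm}\sech(X\pm X_j)=-\frac1\pi(\sech^2*\,2U)(X).
\]
The second equality holds because the Fourier transforms of $\sech$, $\sech^2$ and
$\log\coth(|\cdot|/2)$ are $\pi\sech(\pi y/2)$, $\pi y/\sinh(\pi y/2)$ and
$(\pi/y)\tanh(\pi y/2)$. Insert $2U=a(T-|X|)_++\Delta$. Passing from $B^2$ to $D$
removes only terms with $X_j$ marked or zero. Everything at distance more than
$2\Lambda$ from $X_0$ contributes negligibly. Therefore, for every $j\ge1$,
\begin{equation}\label{phase}
\frac{d^j}{dY^j}\big(\arg D(e^{i\phi})+\nu Y\big)=O(\Lambda^3),\qquad
|Y-X_0|\le\tfrac32\Lambda .
\end{equation}
The same holds with $B^2$ in place of $D$.

\medskip\noindent\emph{Step 2. A localized test function.}
Fix a small $\delta>0$, on which constants may now depend. Put
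\[
G(x)=\frac1{1-x}\exp\Big(-\delta^2\Big(\log\frac4{1-x}-X_0\Big)^2\Big),\qquad
h=x^\beta DG .
\]
The function $G$ is bounded and analytic in the disc, and positive on $(0,1)$. Let
$0\le\chi_0\le1$ be a cutoff with bounded derivatives, equal to $1$ for
$|Y-X_0|\le\Lambda/2$ and to $0$ for $|Y-X_0|\ge\Lambda$. Write
\[
g(Y)=\chi_0(Y)\,\phi\,h(e^{i\phi})\,e^{i\nu Y}=\gamma(Y)e^{i\vartheta(Y)},\qquad
\gamma=\chi_0\,\phi\,|G| .
\]
The derivatives of $\gamma$ are bounded, and those of $\vartheta$ are
$O(\Lambda^3)$ by \eqref{phase}. Also
\begin{equation}\label{gam}
0\le\gamma(Y)\le(e^{\pi^2\delta^2/4}+o(1))\,e^{-\delta^2(Y-X_0)^2}.
\end{equation}
The coefficient $h_n=\frac1\pi\re\int_0^\pi h(e^{i\phi})e^{-in\phi}d\phi$ differs
negligibly from $\frac1\pi\re I_n(g,\nu)$, uniformly in $n$. Put
\[
\Psi_n=\vartheta(Y_n)-\nu Y_n-\nu-\frac\pi4,\qquad
e(X_0)=T^{-1/7}\sum_{|Y_n-X_0|\le2\Lambda}|F_n|+T^{-2}\cN .
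\]
Lemma~\ref{chirp}, with $L=\Lambda$ and $M=\Lambda^3$, gives
\begin{equation}\label{first}
\sqrt{\pi\nu/2}\;\langle F,h\rangle=\sum_nF_n\gamma(Y_n)\cos\Psi_n+O(e(X_0)).
\end{equation}

\medskip\noindent\emph{Step 3. The higher harmonics are small.}
We claim that for each fixed integer $m\ge2$,
\begin{equation}\label{harm}
\sum_nF_n\gamma(Y_n)e^{im\Psi_n}=O(e(X_0)).
\end{equation}
Let $g_m(Y)=(\gamma e^{im\vartheta})(Y+\log m)$. By Lemma~\ref{chirp}, the sum in
\eqref{harm} equals a unimodular constant times
$\sqrt{m\nu/2\pi}\sum_nF_nI_n(g_m,m\nu)$, up to $O(e(X_0))$.

Let $\eta=T^{-2/3}$. Take $0\le\chi\le1$, with $\chi^{(j)}=O(\eta^{-j})$, that
vanishes within distance $\eta$ of the marked points and equals $1$ beyond distance
$2\eta$. The support of $(1-\chi)g_m$ has measure $O(\eta\Lambda^3)$. So
$\sqrt\nu\,I_n((1-\chi)g_m,m\nu)=O(T^{-1/7})$ for all $n$. By \eqref{nsp} with
$M=1/\eta$, this quantity is negligible when $|Y_n-X_0|>2\Lambda$. Thus
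$(1-\chi)g_m$ contributes $O(e(X_0))$.

To treat $\chi g_m$, let $B_c$ be the Blaschke product formed with the zeros of $Q$
outside $[0,1)$. Put $Z=x^\beta B^2B_c$ and $K(x)=F(1-1/x)Z(x)$. Then
\begin{equation}\label{Kint}
\sum_nF_nI_n(\chi g_m,m\nu)=\int\tilde g\,W\,dY,\qquad
\tilde g=\frac{\chi g_me^{-i\nu Y}}{Z(e^{i\phi})},\qquad
W=e^{-i(m-1)\nu Y}K(e^{i\phi}).
\end{equation}
In the variable $u=(1-x)/(1+x)$, each factor of $B_c$ is a unimodular multiple of
$(u-u_0)/(u+\bar u_0)$. On the circle $u$ is imaginary, so $|u+\bar u_0|$ is at
least $\re u_0$ and at least $\big||u|-|u_0|\big|$. Put $d=\big|\log|u/u_0|\big|$.
For $j\ge1$, the $j$-th derivative of the factor in $Y$ is then $O(d^{-j})$ if
$d\le1$, and $O(e^{-d})$ if $d\ge1$. Here $|u|=1/\sinh X$, and either $|u_0|\ge1$ or
$|u_0|=1/\cosh X_l$ with $X_l$ marked. Together with \eqref{phase}, this gives
$\tilde g^{(j)}=O(M^j)$ with $M=\Lambda^3/\eta$.

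Next we bound $K$ off the circle. For $n\ge0$, the coefficient of $x^{-n}$ in the
Fourier series of $K$ is $\langle F,x^nZ\rangle$. By \eqref{pair}, $K=K_1+K_2$,
where $K_2$ is analytic in the disc and continuous up to the circle, and
\[
K_1(x)=(-1)^\beta\frac{\sin\pi\alpha}\pi\int_0^1\frac x{x-y}\,(B^2B_c)(y)\,
y^{\alpha-1}(1-y)^a\,dy .
\]
We have $|x-y|\ge c(1-y)$ on the circle. The same holds at the points
$x=\exp(4ie^{-Y+is})$ of the closed disc with $0\le s\le1$ and
$|Y-X_0|\le2\Lambda$, since $\arg(1-x)=s-\pi/2+o(1)$ there. By \eqref{apriori},
$K_1=O(k\cN)$ on both sets. The maximum principle then gives $K_2=O(k\cN)$. Hence
$W$ continues analytically, with
\[
|W(Y-is)|\le Ck\cN e^{-\nu s},\qquad 0\le s\le1 .
\]
Put $S(s)=\sum_{l<j}\frac{(-is)^l}{l!}\int\tilde g^{(l)}(Y)W(Y-is)\,dY$. Integration
by parts gives
\[
S'(s)=i\,\frac{(-is)^{j-1}}{(j-1)!}\int\tilde g^{(j)}(Y)W(Y-is)\,dY .
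\]
The integral in \eqref{Kint} is $S(0)=S(1)-\int_0^1S'$. It is therefore
$O(k\cN\Lambda(M/\nu)^j)$ for every $j$. Since $M/\nu=O(T^{-1/5})$, this proves
\eqref{harm}.

From now on, $o_\delta$ denotes a quantity for which
$\limsup_{k\to\infty}|o_\delta|$ tends to $0$ with $\delta$. The first cosine
coefficient of $\operatorname{sign}\cos\psi$ is $4/\pi$. Its Fej\'er means thus give
a trigonometric polynomial $\cos\psi+\sum_{m\ge2}a_m\cos m\psi$ of modulus at most
$\pi/4+\delta$. By \eqref{harm}, we may put this polynomial in place of the cosine
in \eqref{first}, and then estimate the sum by \eqref{gam}.

Now average over the terms $D$ of $\Pi$, and use \eqref{pair} and $\Pi\ge B^2$. Let
$\Gamma(s)=\pi^{-1/2}\delta e^{-\delta^2s^2}$. In the variable $X$ we obtain
\begin{multline}\label{local}
\frac{4^a\sin\pi\alpha}\pi\sqrt{a(T-X_0)}\int_{\mathbb R}B^2e^{-aX}\Gamma(X-X_0)\,dX\\
\le\Big(\frac\pi4+o_\delta\Big)\sum_{n\ge1}|F_n|\,\Gamma(Y_n-X_0)+O(e(X_0)+e^{-2aT}).
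\end{multline}
Here we used $1-x=4e^{-X}(1+O(e^{-X}))$ for $|X-X_0|\le X_0/2$. The rest of the
line contributes $O(e^{-cT^{9/5}})$.

\medskip\noindent\emph{Step 4. The oscillation of $B$ gives a factor $2$.}
Consider the strip $0<\im\zeta<\pi/2$ and its harmonic measure at $i\delta$. The
upper side has mass $2\delta/\pi$. On the lower side the measure is
$(1-2\delta/\pi)\kappa(s)\,ds$, where $\kappa$ is an even, bounded, exponentially
decaying probability density that concentrates at $0$ as $\delta\to0$. Put
$\tilde\kappa(s)=\kappa(s)e^{-s^2}$.

Fix $X$ with $|X-X_0|\le\delta^{-2}$, and let $U_*=(U*\kappa)(X)$. Then
\[
2U_*=a(T-X)+(\Delta*\kappa)(X)+o(1),
\]
which tends to infinity by \eqref{neg}. In the strip $B$ has no zeros, and $\log|B|$
is the Poisson integral of its boundary values, which vanish on the upper side. So
the bounded analytic function $B(X+\zeta)\exp(2iU_*\zeta/\pi-\zeta^2)$ has modulus at
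least $e^{-U_*}$ at $i\delta$. On the upper side its modulus is at most
$e^{\pi^2/4-U_*}$. Since $B$ is real on the lower side, the Poisson formula gives,
for some real $c$,
\[
(1-o_\delta)\,e^{-U_*}\le\int B(X+s)\cos(2U_*s/\pi+c)\,\tilde\kappa(s)\,ds .
\]
The Cauchy--Schwarz inequality and the Riemann--Lebesgue lemma now show that
\begin{equation}\label{two}
(B^2*\tilde\kappa)(X)\ge(2-o_\delta)\,e^{-2U_*}.
\end{equation}

Let $\Omega(X)=e^{-aX}\Gamma(X-X_0)$, and let $\Omega_0$ be its restriction to
$|X-X_0|\le\delta^{-2}$. Then
$\Omega_0(X-s)\le\Omega(X)e^{(a+2)|s|+\delta^2s^2}$, so that
$\Omega_0*\tilde\kappa\le(1+o_\delta)\Omega$. Let $\Gamma_0$ be the restriction of
$\Gamma$ to $|s|\le\delta^{-2}$, normalized to mass one, and put
$\tilde\Delta=\Delta*\kappa*\Gamma_0$. By \eqref{two} and Jensen's inequality,
\begin{equation}\label{two2}
\int B^2\Omega\ge(1-o_\delta)\int(B^2*\tilde\kappa)\,\Omega_0
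\ge(2-o_\delta)\,e^{-aT}e^{-\tilde\Delta(X_0)} .
\end{equation}

\medskip\noindent\emph{Step 5. Integration over $X_0$.}
For fixed $n$, the function $X_0\mapsto X_0-Y_n=X_0+\log\nu-\log4n$ has derivative
$1+o(1)$ on $[T^{9/10},T-T^{9/10}]$. Hence
$\int_\cG\Gamma(Y_n-X_0)\,dX_0\le1+o(1)$ and $\int_\cG e(X_0)\,dX_0=o(\cN)$. From
\eqref{local} and \eqref{two2} we get
\[
(1+o_\delta)\,\cN\ge C_*e^{-aT}\int_\cG\sqrt{T-X_0}\;e^{-\tilde\Delta(X_0)}\,dX_0
-O(Te^{-2aT}).
\]
By evenness and \eqref{mean}, $\int_0^\infty\tilde\Delta\le0$. By \eqref{neg},
$\tilde\Delta\ge-C\log T$, and its negative part decays exponentially beyond $T$.
So \eqref{bad} gives $\int_\cG\tilde\Delta\le o(T)$. The mean of $\log(T-X_0)$ over
$\cG$ is $\log(T/e)+o(1)$. By Jensen's inequality, the last displayed integral is at
least $(1-o(1))T^{3/2}/\sqrt e$. Let $k\to\infty$, then $\delta\to0$, and compare
with \eqref{eps}.
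\end{proof}

The main result now follows. Put
\[
\cE_{p,k}=\inf_{R\in\cR_k^+}\cE_p(R),\qquad
\cE^\sym_{p,k}=\inf_{R\in\cR_k^+}\cE^\sym_p(R).
\]

\begin{theorem}\label{main}
Let $0<\alpha<1$, let $\beta\ge1$ be an integer, and let $a=\beta-\alpha$. For
$R\in\cR_k^+$, the matrix $R(\A)$ is nonnegative for every M-matrix and doubly
nonnegative for every SPD M-matrix. As $k\to\infty$, the following hold.
\begin{itemize}
\item[(a)] For every $p\in[1,\infty]$, with $\theta_p=\arcsin|1-2/p|$,
\[
\cE^\sym_{p,k}=\exp\Big(-(2+o(1))\sqrt{\pi(\pi-\theta_p)ak}\Big),\qquad
\cE_{p,k}=\exp\Big(-(\pi+o(1))\sqrt{2ak}\Big).
\]
\item[(b)] For $p=1$ and $p=\infty$,
\[
\cE^\sym_{p,k}\sim\cE_{p,k}\sim\varepsilon_k
=\frac{8\cdot4^a\sin\pi\alpha}{\sqrt{\pi e}\;a^{1/4}}\,(2k)^{3/4}e^{-\pi\sqrt{2ak}} .
\]
The explicit function $R_{k,\pi/2}$ satisfies
$\cE_p(R_{k,\pi/2})\le(1+o(1))\varepsilon_k$ for all $p\in[1,\infty]$ at once.
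\item[(c)] $\cE^\sym_{2,k}\sim4^{1+a}\sin(\pi\alpha)\,e^{-2\pi\sqrt{ak}}$.
\end{itemize}
These asymptotic relations remain true if the infima are taken over all of
$\cR(k,k)$. They also remain true if only dominant matrices and the usual $\ell^p$
norms are admitted.
\end{theorem}

\begin{proof}
Positivity was noted at the start of Section~\ref{s3}. The upper bounds in (b), and
the upper bound for $\cE_{p,k}$ in (a), follow from Proposition~\ref{upper}(a) and
Lemma~\ref{Wup}. The upper bound for $\cE^\sym_{p,k}$ in (a) follows from
Propositions~\ref{upper}(b) and~\ref{sect}, since $\|\A\|_p\le2$ and
$\omega<\pi-\theta_p$ is arbitrary. The upper bound in (c) follows from
Proposition~\ref{euclid} and \eqref{stahl}.

For the lower bounds let $R\in\cR(k,k)$ be arbitrary. Then
$r=t^\beta R\in\cR(k+\beta,k+\beta)$, and a bounded shift of $k$ changes none of the
asymptotic formulas. Proposition~\ref{lower}(a) and Lemma~\ref{Wlow} give (b).
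Matrices of order one and \eqref{stahl} give (c). This also settles the first
formula of (a) for $p=1,2,\infty$. For the other $p$, use
Proposition~\ref{lower}(b) and Lemma~\ref{seclow}, and let $\theta\uparrow\theta_p$.
For the second formula, use Proposition~\ref{lower}(c) and Lemma~\ref{seclow}, and
let $\theta\uparrow\pi/2$. Only dominant matrices and the usual norms were used in
these lower bounds.
\end{proof}

We add some comments. For $\beta=1$, part (c) is the bound \eqref{HM}. The
positivity argument of \cite{HM} covers BURA only for $\beta=1$. Part (c) shows that
the BURA accuracy is nevertheless reached by positive approximations for every
$\beta$. More generally, positivity never costs anything in the exponent, and in (b)
and (c) it costs nothing in the constant. Symmetry improves the exponent exactly
when $1<p<\infty$. In the maximum norm it does not even improve the constant.

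\section{Model problems and comparison with BURA}\label{s5}

As in \cite{HM}, the normalization of a discrete elliptic operator brings a power
of the mesh parameter into the estimates. The device of \cite{HLMMP}, which is to
work with $\A^{-1}$, removes this factor in every $\ell^p$ norm.

\begin{corollary}\label{mesh}
Let $1\le p\le\infty$. Let $\theta=\theta_p$ in the symmetric class and
$\theta=\pi/2$ in general. There are $c_j\ge0$ and $d_j<0$, depending only on
$\alpha,\theta,k$, with the following property. For every M-matrix $\A$ of the
class, normalized or not, and every $\tau\ge\|\A^{-1}\|_p$, the vector
$\bfu_r=\tau^\alpha\sum_{j=1}^kc_j(I-\tau d_j\A)^{-1}\bff$ satisfies
\[
\|\bfu_r-\A^{-\alpha}\bff\|_p\le\tau^\alpha
\exp\Big(-(2+o(1))\sqrt{\pi(\pi-\theta)\alpha k}\Big)\|\bff\|_p ,
\]
where $o(1)$ does not depend on $\A$. Moreover, $\bfu_r\ge0$ if $\bff\ge0$.
\end{corollary}

\begin{proof}
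The matrix $\M=(\tau\A)^{-1}$ has norm at most $1$, and
\[
\lambda(\M+\lambda I)^{-1}=I-\lambda^{-1}(\tau\A+\lambda^{-1}I)^{-1}.
\]
By Proposition~\ref{upper}(b), Proposition~\ref{sect} applies to $\M$ for every
$\omega<\pi-\theta$. Use it with $\beta=1$ and with $1-\alpha$ in place of $\alpha$,
and let $\omega\uparrow\pi-\theta$ slowly with $k$. Then
$\bfu_r=\tau^\alpha\M R(\M)\bff$, while
$\A^{-\alpha}\bff=\tau^\alpha\M^\alpha\bff$.
\end{proof}

For the test matrix $\A_h=h^{-2}\operatorname{tridiag}(-1,2,-1)$ of \cite{HM}, the
vector $\A_h^{-1}\mathbf 1$ consists of values of $x(1-x)/2$. So $\tau=1/8$ is
admissible for all $h$ and all the usual $\ell^p$ norms. For the upwind scheme for
$-\Delta u+\mathbf b\cdot\nabla u+u$ with Dirichlet conditions, the row sums are at
least $1$. So $\tau=1$ is admissible in the usual maximum norm, for every velocity
field and in every dimension.

Finally, we show that the approximation of \cite{HM} does not attain the rate of
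Theorem~\ref{main}(b). The quotient $q$ in the proof is the one used by Stahl
\cite{St}.

\begin{proposition}\label{bura}
Let $\beta=1$, and let $r$ be the BURA of type $(k,k)$ of $t^a=t^{1-\alpha}$ on
$[0,1]$. Then $\cE^\sym_\infty(t^{-1}r)\ge\exp(-(\pi+o(1))\sqrt{ak})$.
\end{proposition}

\begin{proof}
By \cite{SS} (see also \cite[Section 4]{HM}), $r$ has $k$ simple negative poles with
negative residues, $r>0$ on $[0,\infty]$, and $t^a-r$ has $2k+1$ zeros $t_j$ in
$(0,1)$. In particular $\im r>0$ in the upper half-plane. So $q=(t^a-r)/(t^a+r)$ is
analytic off $(-\infty,0]$.

On the upper side of the cut, $q=(e^{i\pi a}-s)/(e^{i\pi a}+s)$ with the real number
$s=r/|t|^a$. Thus $|q|\asymp1$ there, uniformly in $k$. As $t$ goes from $-\infty$
to $0$, the number $s$ runs from $0$ to $+\infty$, and then $k$ times from $-\infty$
to $+\infty$. By the argument principle, the $t_j$ are the only zeros of $q$. The
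maximum principle then gives
\[
|q(e^\zeta)|\asymp e^{-U(\zeta)},\qquad
U(\zeta)=\sum_j\log\Big|\coth\frac{\zeta-\log t_j}4\Big|,\qquad|\im\zeta|<\pi .
\]
Let $L=-\log E_k(a)=2\pi\sqrt{ak}+O(1)$. For $Y\le0$ we have
$U(Y)\ge(L+aY-C)_+$, and this minorant has integral $2\pi^2k+O(\sqrt k)$. On the
other hand, $\int_{\mathbb R}U=\pi^2(2k+1)$. Hence
$\int_{\mathbb R}(U-L)_+=O(\sqrt k)$.

Fix $0<\theta<\pi/2$. Since $U=0$ for $\im\zeta=\pi$, the Poisson formula bounds
$U(Y+i\theta)$ by $(1-\theta/\pi)L$ plus a nonnegative function of $Y$ with integral
$O(\sqrt k)$. That function is $O(k^{1/4})$ at some $Y\in[-2k^{1/4},-k^{1/4}]$. For
large $k$, the point $t=e^{Y+i\theta}$ satisfies $|t-1|<1$ and
$|t^a+r(t)|\ge|t|^a\sin a\theta$. Therefore
\[
\|t^a-r\|_W\ge|t^a-r(t)|\ge\exp\big(-(1-\theta/\pi)L-O(k^{1/4})\big).
\]
Let $\theta\uparrow\pi/2$ and apply Proposition~\ref{lower}(a).
\end{proof}

Thus, as the required worst-case accuracy in the maximum norm increases, BURA needs
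at least $2-o(1)$ times as many linear solves as $R_{k,\pi/2}$.

\section{Concluding remarks}\label{s6}

We have found the optimal root-exponential rate of rational approximation of
$\A^{-\alpha}$ over normalized M-matrices, in the error measure of \cite{HM} and in
every $\ell^p$ norm. The rate is attained by positive approximations. In the
symmetric class, the exponent decreases continuously from Stahl's value
$2\pi\sqrt{ak}$ at $p=2$ to $\pi\sqrt{2ak}$ at $p=1,\infty$.

Several questions remain. For $1<p<\infty$, apart from the symmetric case $p=2$,
only the exponent is determined, and not the factor in front of the exponential.
The lower bounds concern the worst matrix in a class, so a particular family, such
as discrete Laplacians in a fixed dimension, may allow faster convergence. Finally,
all estimates are asymptotic in $k$, and no numerical experiments are reported here.
The degree from which $R_{k,\pi/2}$ outperforms BURA in the maximum norm is still
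to be determined.

\end{document}
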